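# On the approximation ratio of the diagonal relaxation of quadratically-constrained cardinality minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diagonal relaxation bounds the largest number $K^*$ of zero components of a point in an ellipsoid by the number $K_d$ attainable in the best concentric, coordinate-aligned enclosing ellipsoid. Wei bounded $K_d/K^*$ by a ratio of extreme eigenvalues derived from the matrix $Q$ of the ellipsoid. It is shown here that the largest eigenvalue can be replaced by twice a harmonic mean. In scale-invariant form, the result is $K_d\le\lceil(2K^*+1)\chi\rceil-1$, where $\chi$ is the largest eigenvalue of $Q^{-1}$ after scaling to unit diagonal. Equality occurs for every $K^*\ge1$. The parameter $\chi$ never exceeds the condition number and can be smaller by an arbitrary factor. It also determines the worst case: for every $Q$, the largest ratio over all centers lies between $\lfloor\chi\rfloor$ and $3\chi$. For random eigenvectors, the arithmetic mean in Wei's probabilistic bound is replaced by the harmonic mean, with a matching asymptotic lower bound. Moving the center of the enclosing ellipsoid is shown to remove the factor 2, and a guarantee of the same order is proved for backward greedy selection.

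## 1 Introduction

Given a positive definite $N\times N$ matrix $Q$, a vector $c$ and a scalar $\gamma>0$, the problem studied here is

$$\min_x\ C(x)\qquad\text{s.t.}\qquad (x-c)^TQ(x-c)\le\gamma, \tag{1.1}$$

where $C(x)$ counts the nonzero components of $x$. The feasible set is an ellipsoid $\mathcal E_Q$, and the optimal cost is written $N-K^*$. The problem arises in sparse filter design [21], in subset selection for regression and, in a related form, in control [10].

Problem (1.1) is solved by sorting when $Q$ is diagonal. The *diagonal relaxation* of Wei [20] (see also [10, 21]) exploits this by enclosing $\mathcal E_Q$ in the best concentric ellipsoid with coordinate-aligned axes, which gives a bound $K_d\ge K^*$. The main theorem of [20], recalled in Sect. 2.1, bounds $K_d/K^*$ essentially by the largest eigenvalue of a Schur complement of $Q$ divided by $\lambda_{\min}(Q)$. For random eigenvectors, a second theorem replaces the numerator by the arithmetic mean of the eigenvalues of $Q$. The experiments in [20] nevertheless show good performance on many matrices for which these bounds are weak.

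Later work has mostly addressed other measures of quality. For the perspective relaxation [9, 24] and its equivalents, there are guarantees on the objective value of sparse ridge regression [22], including bounds in terms of the rank of the data [1, 23]. Thresholding algorithms match the best sparse objective value while increasing the number of nonzeros by a factor linear in a restricted condition number [3, 13]. Under a small-set expansion hypothesis, no smaller power of that condition number suffices [12]. These results do not bound $K_d/K^*$, and we know of no improvement on [20] for that ratio.

This paper identifies the quantity that governs the ratio. With $\Sigma=Q^{-1}$, it is

$$\chi=\chi(Q)=\lambda_{\max}\big(\operatorname{Diag}(\Sigma)^{-1/2}\,\Sigma\,\operatorname{Diag}(\Sigma)^{-1/2}\big). \tag{1.2}$$

The main result, Theorem 3.1, locates $K^*$ in an interval that is always contained in Wei's, and bounds the ratio of its endpoints by means of a harmonic mean of eigenvalues. It implies $K_d<(2K^*+1)\chi$, and this inequality is sharp. Conversely, *every* matrix $Q$ admits a center for which $K_d/K^*\ge\lfloor\chi\rfloor$. As in the theorems of [20], all ratios refer to numbers of zero components.

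The bounds of [20] come from setting the smallest components of $c$ to zero. We instead draw the zero set from a larger pool by *volume sampling*, a technique due to Deshpande, Rademacher, Vempala and Wang [8]. Volume sampling was used to control inverses of submatrices in [2], and we rely on an identity of Rodomanov and Kropotov [16]. The role of $\chi$ is suggested by the restricted invertibility principle [4, 19], which says that $m$ unit vectors with Gram matrix of norm $\chi$ contain a well-invertible subfamily of size proportional to $m/\chi$.

Sect. 2 collects preliminary facts. The diagonal relaxation is analyzed in Sect. 3 and its off-center version in Sect. 4. Sect. 5 concerns the construction of feasible solutions, and Sect. 6 concludes.

### 1.1 Notation

Subvectors and submatrices are written $c_Z$ and $\Sigma_{YZ}$, and $\Sigma_{ZZ}^{-1}$ means $(\Sigma_{ZZ})^{-1}$. The all-ones vector is $\mathbf 1$, and $\operatorname{Diag}(\cdot)$ is the diagonal matrix formed from a vector or from the diagonal of a matrix. For $A\succ0$ of order $m$, $\kappa(A)$ is the condition number and $H(A)=m/\operatorname{tr}A^{-1}$ is the harmonic mean of the eigenvalues.

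For a sequence $a$, $S_K(a)$ is the sum of its $K$ smallest entries, and $a_{-i}$ is $a$ with entry $i$ deleted. The $k$th elementary symmetric polynomial is $e_k(a)$, with $e_0=1$, and $e_k=0$ if $k$ is negative or exceeds the length of $a$.

## 2 Preliminaries

Sect. 2.1 recalls the definitions and the theorem of [20]. Sect. 2.2 relates $\chi$ to diagonal scaling, and Sect. 2.3 gives two lemmas on volume sampling.

### 2.1 Feasibility and the existing guarantee

By [20, Sect. 2.1], $\mathcal E_Q$ contains a point vanishing on an index set $Z$ if and only if

$$F(Z):=c_Z^T\Sigma_{ZZ}^{-1}c_Z\le\gamma. \tag{2.1}$$

Thus $K^*$ is the largest size of a set satisfying (2.1), and subsets of such a set also satisfy it. The value of the diagonal relaxation is

$$K_d=\min_{D}\ \max\{K: S_K(\{D_{nn}c_n^2\})\le\gamma\}, \tag{2.2}$$

where $D$ ranges over diagonal matrices with $0\prec D\preceq Q$. By continuity, admitting singular $D\succeq0$ does not change the minimum. We will often use the fact that, for nonnegative $a_n$,

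$$S_K(a)=\min\Big\{\sum_n p_na_n:\ p\in[0,1]^N,\ \sum_np_n\ge K\Big\}. \tag{2.3}$$

Let $Z(m)$ index the $m$ smallest $|c_n|$, with ties broken in a fixed order. Let $Q^{(m)}=\Sigma_{Z(m)Z(m)}^{-1}$, which is a Schur complement of $Q$. Define

$$\underline K=\max\{K:\lambda_{\max}(Q^{(K)})S_K(\{c_n^2\})\le\gamma\},\qquad \overline K=\max\{K:\lambda_{\min}(Q)S_K(\{c_n^2\})\le\gamma\},$$

where $K=0$ is always admitted. Wei's theorem [20, Sect. 4.3] states that

$$\underline K\le K^*\le K_d\le\overline K\le\left\lceil(\underline K+1)\frac{\lambda_{\max}(Q^{(\underline K+1)})}{\lambda_{\min}(Q)}\right\rceil-1. \tag{2.4}$$

It is assumed in [20] that every singleton satisfies (2.1). Our upper bounds do not need this assumption, and the extremal instances in Sects. 3.2 and 3.3 satisfy it.

### 2.2 Diagonal scaling

For an invertible diagonal matrix $S$, the substitution $c\mapsto Sc$, $\Sigma\mapsto S\Sigma S$ preserves $F$, $K^*$, $K_d$ and $\chi$. Every instance can therefore be scaled so that

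$$\lambda_{\max}(\Sigma)=1,\qquad \Sigma_{nn}=1/\chi\quad\text{for all }n. \tag{2.5}$$

We call such an instance *normalized*.

The matrix in (1.2) has unit diagonal, so $1\le\chi\le N$. Since $\Sigma_{nn}Q_{nn}\ge1$,

$$\chi\le\frac{\lambda_{\max}(\Sigma)}{\min_n\Sigma_{nn}}\le\frac{\max_nQ_{nn}}{\lambda_{\min}(Q)}\le\kappa(Q).$$

By invariance, $\chi$ is also at most the condition number after optimal diagonal preconditioning.

Geometrically, the bounding box of $\mathcal E_Q$ has half-widths $\sqrt{\gamma\Sigma_{nn}}$. The coordinate-aligned ellipsoid inscribed in this box must be dilated by exactly $\sqrt\chi$ to contain $\mathcal E_Q$.

### 2.3 Volume sampling

The first lemma is a form of [16, Lemma 3.3]. A short proof is included.

**Lemma 2.1.** *Let $A\succ0$ have order $m$, eigenvalues $a_i$ and orthonormal eigenvectors $u_i$. Let $1\le K\le m$, and draw a $K$-element set $Z$ with probability proportional to $\det A_{ZZ}$. Then for every vector $b$,*

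$$\mathbb E\,\big[b_Z^TA_{ZZ}^{-1}b_Z\big]=\sum_{i=1}^m(u_i^Tb)^2\,\frac{e_{K-1}(a_{-i})}{e_K(a)}.$$

*Proof.* Let $\Delta(B)$ be the sum of the principal minors of order $K$ of a symmetric matrix $B$. It equals $e_K$ of the eigenvalues and is therefore orthogonally invariant. The formula for the determinant of a rank-one update gives

$$\sum_{|Z|=K}\det(A_{ZZ})\,b_Z^TA_{ZZ}^{-1}b_Z=\Delta(A+bb^T)-\Delta(A).$$

Evaluated in the eigenbasis of $A$, the right side is $\sum_i(u_i^Tb)^2e_{K-1}(a_{-i})$. Now divide by $\Delta(A)=e_K(a)$. ∎

The second lemma is a version of the classical relation between the mean and the mode of a sum of independent Bernoulli variables, due to Darroch [6] and Samuels [17].

**Lemma 2.2.** *Let $a_1\ge\dots\ge a_m>0$, $1\le K\le m$ and $t>0$. If $e_K(a_{-i})<t\,e_{K-1}(a_{-i})$ for some $i$, then*

$$K>\frac{a_m}{a_m+t}+\sum_{j\ne i}\frac{a_j}{a_j+t}.$$

*Proof.* The right side has $m$ terms, each below 1, so we may assume $K\le m-1$. Write $b=a_{-i}$, $e_k=e_k(b)$ and $e_k^j=e_k(b_{-j})$, so that $e_k=e_k^j+b_je_{k-1}^j$. Put

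$$s=\frac{e_K}{e_{K-1}}\in(0,t),\qquad p_j=\frac{b_j}{b_j+s},\qquad \pi_j=\frac{b_je_{K-2}^j}{e_{K-1}},\qquad w_j=\frac{p_j-\pi_j}{1-p_j}.$$

Newton's inequalities give $e_K^je_{K-2}^j\le(e_{K-1}^j)^2$, and hence $e_Ke_{K-2}^j\le e_{K-1}e_{K-1}^j$. It follows that $(b_j+s)e_{K-2}^j\le e_{K-1}$. Thus $\pi_j\le p_j$ and $w_j\ge0$.

The identity $ke_k=\sum_jb_je_{k-1}^j$, for $k=K$ and $k=K-1$, yields

$$K=\sum_j\frac{b_j}{s}(1-\pi_j)=\sum_jp_j(1+w_j),\qquad K-1=\sum_j\pi_j=\sum_jp_j(1+w_j)-\sum_jw_j.$$

Therefore $\sum_jw_j=1$ and $K\ge\sum_jp_j+\min_jp_j$. The claim follows because $s<t$ and $b_j\ge a_m$. ∎

## 3 Diagonal relaxation

The improvement of (2.4) is proved in Sect. 3.1. Its scale-invariant form and a converse are given in Sect. 3.2, and instances attaining equality in Sect. 3.3. Random eigenvectors are treated in Sect. 3.4.

### 3.1 Harmonic-mean approximation guarantees

The weak point of $\underline K$ is that two coordinates in $Z(K)$ may be strongly correlated under $\Sigma$. This alone makes $\lambda_{\max}(Q^{(K)})$ large. Volume sampling from a larger pool $Z(m)$ tends to avoid such pairs.

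For $1\le K\le m\le N$, let $\sigma_1\ge\dots\ge\sigma_m$ be the eigenvalues of $\Sigma_{Z(m)Z(m)}$, and define

$$\beta(K,m)=\frac{e_{K-1}(\sigma_{-m})}{e_K(\sigma)},\qquad K_v=\max\big\{K:\ \beta(K,m)\,S_m(\{c_n^2\})\le\gamma\ \text{ for some }m\ge K\big\},$$

with $K_v=0$ if no $K\ge1$ qualifies. If $\overline K=0$, then $K^*=K_d=0$. Otherwise put

$$h=\frac{H(Q^{(\overline K)})}{\lambda_{\min}(Q)},\qquad g=\frac{\lambda_{\max}(Q^{(\overline K)})}{\lambda_{\min}(Q)},\qquad r=\frac{h(2g-1)}{g+h-1}.$$

Eigenvalue interlacing gives $1\le h\le g\le\kappa(Q)$, and consequently $h\le r\le\min\{g,2h\}$.

**Theorem 3.1.** *If $\overline K\ge1$, then $\underline K\le K_v\le K^*\le K_d\le\overline K$ and*

$$\overline K<\min\{(2K_v+1)h,\ (K_v+1)r\}. \tag{3.1}$$

*In particular, if $K_v\ge1$, then*

$$\frac{K_d}{K^*}\le\frac{\overline K}{K_v}\le\frac{\big\lceil\min\{(2K_v+1)h,\ (K_v+1)r\}\big\rceil-1}{K_v}.$$

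*Proof.* Since $\beta(K,K)=\lambda_{\max}(Q^{(K)})$, we have $\underline K\le K_v$. Next apply Lemma 2.1 to $A=\Sigma_{Z(m)Z(m)}$ and $b=c_{Z(m)}$. The coefficient $e_{K-1}(\sigma_{-i})$ is largest for $i=m$, so some $K$-element set $Z\subseteq Z(m)$ satisfies

$$F(Z)\le\beta(K,m)\,S_m(\{c_n^2\}).$$

Hence $K_v\le K^*$. The enclosure gives $K^*\le K_d$, and the choice $D=\lambda_{\min}(Q)I$ in (2.2) gives $K_d\le\overline K$.

To prove (3.1), divide $Q$ and $\gamma$ by $\lambda_{\min}(Q)$, and set $m=\overline K$ and $K=K_v+1$. If $K>m$, then (3.1) follows from $h,r\ge1$. Assume therefore that $K\le m$. We have

$$S_m(\{c_n^2\})\le\gamma,\qquad \sigma_1\le1,\qquad \sum_j\sigma_j=\frac mh,\qquad \ell:=\sigma_m=\frac1g.$$

The maximality of $K_v$ forces $\beta(K,m)>1$.

For the first bound, $\beta(K,m)>1$ implies $e_K(\sigma)<e_{K-1}(\sigma)$. On the other hand, as in [8],

$$Ke_K(\sigma)=\sum_{|T|=K-1}\Big(\prod_{j\in T}\sigma_j\Big)\sum_{j\notin T}\sigma_j\ \ge\ \Big(\frac mh-K+1\Big)e_{K-1}(\sigma).$$

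Thus $m/h<2K-1=2K_v+1$.

For the second bound, substitute $e_K(\sigma)=e_K(\sigma_{-m})+\ell\,e_{K-1}(\sigma_{-m})$ into $\beta(K,m)>1$. This gives

$$e_K(\sigma_{-m})<(1-\ell)\,e_{K-1}(\sigma_{-m}),$$

and in particular $\ell<1$. Lemma 2.2 with $i=m$ and $t=1-\ell$ shows that $K>\sum_{j=1}^m\varphi(\sigma_j)$, where $\varphi(s)=s/(s+1-\ell)$. On $[\ell,1]$, the concave function $\varphi$ lies above its chord $(\ell+(1-\ell)s)/(2-\ell)$. Therefore

$$K>m\,\frac{\ell+(1-\ell)/h}{2-\ell}=\frac mr.\qquad∎$$

The ratio $\overline K/K_v$ is never larger than the ratio $\overline K/\underline K$ supplied by (2.4). For large $K_v$, the explicit bound is approximately $r$. This quantity tends to 1 as $\kappa(Q)\to1$, and it stays below $2h$ however large the top eigenvalues become.

### 3.2 The worst case for a given matrix

Define the worst-case ratio of a matrix by

$$\rho(Q)=\max\{K_d/K^*:\ c\text{ and }\gamma\text{ such that }K^*\ge1\}.$$

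Theorem 3.1 leads to a determination of $\rho(Q)$ up to an absolute constant.

**Theorem 3.2.** *Every instance of (1.1) satisfies*

$$K_d\le\big\lceil(2K^*+1)\chi\big\rceil-1. \tag{3.2}$$

*Moreover, every positive definite matrix $Q$ satisfies*

$$\lfloor\chi(Q)\rfloor\le\rho(Q)<3\chi(Q). \tag{3.3}$$

The lower bound uses the following weak duality statement.

**Lemma 3.3.** *Suppose that $X\succeq0$, $\operatorname{tr}(QX)\le\gamma$, and $X_{nn}\ge z_nc_n^2$ with $z_n\ge0$ for all $n$. Then $K_d\ge\lfloor\sum_n\min\{1,z_n\}\rfloor$.*

*Proof.* Every $D$ in (2.2) satisfies

$$\sum_nz_nD_{nn}c_n^2\le\operatorname{tr}(DX)\le\operatorname{tr}(QX)\le\gamma. \tag{3.4}$$

Apply (2.3) with $p_n=\min\{1,z_n\}$. ∎

*Proof of Theorem 3.2.* In a normalized instance, $\lambda_{\min}(Q)=1$ and $H(Q^{(m)})=\chi$ for every $m$. Hence $h=\chi$, and (3.2) follows from Theorem 3.1. The upper bound in (3.3) is a consequence.

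For the lower bound, scale $\Sigma$ to unit diagonal and take $c=\mathbf 1$ and $\gamma=1$. Every coordinate hyperplane is then tangent to $\mathcal E_Q$. Singletons have $F=1$, whereas

$$F(\{m,n\})=\frac{2}{1+\Sigma_{mn}}>1\qquad(m\ne n).$$

Thus $K^*=1$.

Let $u$ be a unit eigenvector of $\Sigma$ with eigenvalue $\chi$, and put $X=\chi uu^T$. Then $\operatorname{tr}(QX)=1$. Since $X\preceq\Sigma$, the numbers $z_n=X_{nn}$ are at most 1, and they sum to $\chi$. Lemma 3.3 gives $K_d\ge\lfloor\chi\rfloor$. ∎

The relaxation therefore has a uniformly bounded ratio on a class of matrices if and only if $\chi$ is bounded on that class. Two examples show how this criterion differs from (2.4).

First, let $Q$ be circulant, so that its eigenvalues act as weights on discrete frequencies. Then $\Sigma$ has constant diagonal and $\chi=H(Q)/\lambda_{\min}(Q)$. If a fraction $\alpha$ of the frequencies carry the minimal weight, then $\chi\le1/\alpha$ regardless of the other weights.

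Second, the diagonal scaling allowed in [20] does not close the gap. Let $Q$ be the direct sum of $\begin{pmatrix}1&1-\epsilon\\1-\epsilon&1\end{pmatrix}$ and an identity matrix, with $0<\epsilon<1$. Let $c$ vanish on exactly the first two coordinates, and assume $0\notin\mathcal E_Q$. Under every scaling, these two coordinates belong to $Z(\underline K+1)$. The eigenvalue ratio in (2.4) is then at least the condition number of the scaled $2\times2$ block, which is at least $(2-\epsilon)/\epsilon$. In contrast, $\chi=2-\epsilon$.

### 3.3 Instances attaining the bound

Inequality (3.2) is sharp, including its rounding. The construction starts from the regular simplex, a familiar extremal configuration in restricted invertibility (compare [15, Remark 12]).

**Proposition 3.4.** *For all integers $k,q\ge1$, there are instances with $K^*=k$ and $\chi$ arbitrarily close to $q(2k+2)/(2k+1)$ for which (3.2) is an equality.*

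*Proof.* Let $d=2k+1$ and $N=q(d+1)$. Take $q$ copies of each vertex of a regular simplex inscribed in the unit sphere of $\mathbb R^d$, and let $\Sigma_0$ be their Gram matrix. Distinct vertices have inner product $-1/d$. The only nonzero eigenvalue of $\Sigma_0$ is $N/d$, with multiplicity $d$. For small $\epsilon>0$, set

$$\Sigma=(1-\epsilon)\Sigma_0+\epsilon I,\qquad c_n=1+n\epsilon^{1/3},\qquad \gamma=d\Big(1-\frac1{2N}\Big).$$

As $\epsilon\to0$, the value $\chi=(1-\epsilon)N/d+\epsilon$ tends to $N/d$ from below. Hence $\lceil d\chi\rceil-1=N-1$ for small $\epsilon$.

If $Z$ contains two copies $m,n$ of one vertex, then

$$F(Z)\ge\frac{(c_m-c_n)^2}{\Sigma_{mm}+\Sigma_{nn}-2\Sigma_{mn}}\ge\frac{\epsilon^{-1/3}}2\longrightarrow\infty.$$

If $Z$ consists of $K\le d$ distinct vertices, then $(\Sigma_0)_{ZZ}$ is nonsingular and has eigenvector $\mathbf 1$ with eigenvalue $(d+1-K)/d$. Thus $F(Z)\to Kd/(d+1-K)$. This limit equals $kd/(k+2)<\gamma$ for $K=k$, and $d>\gamma$ for $K=k+1$. It follows that $K^*=k$ for small $\epsilon$.

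Finally, $\operatorname{tr}(Q\Sigma_0)=N/\chi$, so $X=(\gamma\chi/N)\Sigma_0$ satisfies $\operatorname{tr}(QX)=\gamma$. Each $z_n=X_{nn}/c_n^2$ tends to $1-1/(2N)$. Lemma 3.3 gives $K_d\ge N-1$ for small $\epsilon$, which matches (3.2). ∎

As $k\to\infty$, these instances have $\chi\to q$ and $K_d/K^*\to2q$, so the factor 2 is necessary. Taking $k=1$ and $q\to\infty$ shows that the constant 3 in (3.3) is optimal. The lower bound in (3.3) is attained by diagonal matrices.

### 3.4 The case of random eigenvectors

Now fix the eigenvalues of $Q$, and draw its eigenvector matrix uniformly from the orthogonal group. In this model, [20, Sect. 4.3] bounds the ratio with high probability by approximately $\bar\lambda/\lambda_{\min}(Q)$, where $\bar\lambda$ is the arithmetic mean of the eigenvalues. The next theorem shows that the governing quantity is

$$\eta=H(Q)/\lambda_{\min}(Q).$$

**Theorem 3.5.** *Let $0<\epsilon<1$.*

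*(a) Fix $c$ and $\gamma$, and let $\delta=\overline K/N$. With probability at least $1-\exp(-\epsilon^2N/(16\eta))$,*

$$K_d<(K^*+1)\,\frac{(1+\delta)\,\eta}{1-\epsilon}.$$

*(b) With probability at least $1-2N\exp(-\epsilon^2N/(8\eta))$, we have $\eta/(1+\epsilon)\le\chi\le\eta/(1-\epsilon)$.*

*(c) Let $c=\mathbf 1$ and $\gamma=m\lambda_{\min}(Q)$ for an integer $m$. If $m\to\infty$, $m/N\to0$ and $\eta$ stays bounded, then $K_d/m\to1$ and $\eta K^*/m\to1$ in probability.*

Part (b) and Theorem 3.2 give a guarantee for all centers simultaneously. Part (c) shows that the factor $\eta$ in (a) is asymptotically exact when $\delta\to0$. The proof uses a standard Chernoff estimate, similar to the one in [20].

**Lemma 3.6.** *Let $0\preceq M\preceq I$ have order $n$ and trace $\tau$, and let $u$ be uniform on the unit sphere. For $0<\epsilon<1$, each of the events $nu^TMu\ge(1+\epsilon)\tau$ and $nu^TMu\le(1-\epsilon)\tau$ has probability at most $\exp(-\epsilon^2\tau/8)$.*

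*Proof.* Write a standard Gaussian vector as $\xi=\|\xi\|u$, where $\|\xi\|$ is independent of $u$ and $\mathbb E\|\xi\|^2=n$. For $|s|\le1/4$, Jensen's inequality gives

$$\mathbb E\exp(snu^TMu)\le\mathbb E\exp(s\xi^TM\xi)=\det(I-2sM)^{-1/2}\le\exp(s\tau+2s^2\tau).$$

The last step uses $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$. Apply Markov's inequality with $s=\pm\epsilon/4$. ∎

*Proof of Theorem 3.5.* We may assume $\lambda_{\min}(Q)=1$. Let $\Gamma$ be the diagonal matrix of eigenvalues of $\Sigma$, so that $\Gamma\preceq I$ and $\operatorname{tr}\Gamma=N/\eta$.

(a) Set

$$K=\left\lfloor\frac{(1-\epsilon)\overline K}{(1+\delta)\eta}\right\rfloor,\qquad Z=Z(K).$$

Both are deterministic, and it suffices to show that $F(Z)\le\gamma$. We may assume $K\ge1$. The mean of the smallest entries of a sequence is nondecreasing in their number, so $\|c_Z\|^2\le\gamma K/\overline K$.

We have $\Sigma_{ZZ}=U^T\Gamma U$, where $U=[u\ \ U_0]$ is a uniformly random $N\times K$ matrix with orthonormal columns. The law of $\Sigma_{ZZ}$ is invariant under orthogonal conjugation. Hence $F(Z)$ has the same law as

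$$\|c_Z\|^2(\Sigma_{ZZ}^{-1})_{11}=\frac{\|c_Z\|^2}{u^TMu},\qquad M=\Gamma-\Gamma U_0(U_0^T\Gamma U_0)^{-1}U_0^T\Gamma,$$

with $M=\Gamma$ if $K=1$. Here $0\preceq M\preceq\Gamma$ and $MU_0=0$. The matrix $\Gamma-M\preceq I$ has rank $K-1$, so

$$\operatorname{tr}M\ge\frac N\eta-K\ge\frac{N}{(1+\delta)\eta}\ge\frac N{2\eta}.$$

Given $U_0$, the vector $u$ is uniform on the unit sphere of the orthogonal complement of the columns of $U_0$. This subspace contains the range of $M$. Applying Lemma 3.6 within it gives, with the stated probability,

$$u^TMu\ge(1-\epsilon)\frac{\operatorname{tr}M}{N}\ge\frac K{\overline K}.$$

This proves (a).

(b) Each $\Sigma_{nn}$ is distributed as $u^T\Gamma u$. By Lemma 3.6 and a union bound, all of them lie in $[(1-\epsilon)/\eta,(1+\epsilon)/\eta]$ with the stated probability. The claim follows from $1/\max_n\Sigma_{nn}\le\chi\le1/\min_n\Sigma_{nn}$.

(c) Here $\overline K=m$, so (a) gives $\eta K^*/m\ge1-\epsilon-o(1)$ with probability tending to 1.

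For the reverse inequality, let $K=\lfloor(1+\epsilon)m/\eta\rfloor+1$. There are $\binom NK=\exp(o(N))$ sets $Z$ of size $K$. By Lemma 3.6 and a union bound, with probability tending to 1 they all satisfy $\mathbf 1^T\Sigma_{ZZ}\mathbf 1\le(1+\epsilon)K/\eta$. The Cauchy–Schwarz inequality then gives

$$F(Z)\ge\frac{K^2}{\mathbf 1^T\Sigma_{ZZ}\mathbf 1}\ge\frac{K\eta}{1+\epsilon}>m.$$

Hence $K^*\le(1+\epsilon)m/\eta$. Since $\epsilon$ is arbitrary, $\eta K^*/m\to1$.

Finally, let $v$ be a column of the eigenvector matrix belonging to $\lambda_{\min}(Q)$. It is uniform on the unit sphere. Take $X=mvv^T$ and $z_n=mv_n^2$, so that $\operatorname{tr}(QX)=\gamma$. Then

$$\sum_n\min\{1,z_n\}\ge\sum_n\frac{z_n}{1+z_n}\ge m-\sum_nz_n^2,\qquad \mathbb E\sum_nz_n^2=\frac{3m^2}{N+2}=o(m). \tag{3.5}$$

Lemma 3.3, Markov's inequality and $K_d\le m$ show that $K_d/m\to1$. ∎

Since $H(Q)\le\bar\lambda$, the factor $(1+\delta)\eta$ is at most $1+\delta$ times the arithmetic-mean factor, and it can be exponentially smaller. Table 1 compares the two means for the eigenvalue densities used in the experiments of [20].

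**Table 1.** Means of three eigenvalue densities on $[1,\kappa]$.

| Density proportional to | Arithmetic mean | Harmonic mean |
|---|---|---|
| $1$ | $(\kappa+1)/2$ | $(\kappa-1)/\ln\kappa$ |
| $1/\lambda$ | $(\kappa-1)/\ln\kappa$ | $\kappa\ln\kappa/(\kappa-1)$ |
| $1/\lambda^2$ | $\kappa\ln\kappa/(\kappa-1)$ | $2\kappa/(\kappa+1)$ |

For the density $1/\lambda$, the guarantee is logarithmic in $\kappa$. For $1/\lambda^2$, it is bounded independently of $\kappa$.

## 4 Off-center relaxation

The enclosing ellipsoids in (2.2) share the center of $\mathcal E_Q$. This section shows that the factor 2 in (3.2) is exactly the cost of that restriction.

### 4.1 Derivation

For each coordinate-aligned ellipsoid containing $\mathcal E_Q$, with arbitrary center, consider the largest number of zeros among its points. Let $K_o$ be the minimum of these numbers. Then $K^*\le K_o\le K_d$, and $K_o$ is invariant under diagonal scaling.

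A small family of enclosures suffices for the analysis. Take a normalized instance and set $R=I-\Sigma$, so that $0\preceq R\preceq I$. For all $y$ and $w$,

$$y^TQy+w^TRw-\|y+Rw\|^2=(y-\Sigma w)^T(Q-I)(y-\Sigma w)\ge0.$$

With $y=c-x$, this shows that $\mathcal E_Q$ is contained in each of the balls

$$\mathcal B_w=\{x:\ \|x-c-Rw\|^2\le\gamma+w^TRw\}.$$

These balls arise by separating a diagonal matrix from $Q$ and linearizing the convex remainder. That construction is known: it underlies the perspective relaxation [9, 24], and separable relaxations of this kind appear in [11]. The new element is the following guarantee.

### 4.2 An approximation guarantee

**Theorem 4.1.** *Every instance of (1.1) satisfies $K_o\le(K^*+2)\chi$.*

The proof is guided by a known formula for determinantal sampling without a size constraint, under which the expectation in Lemma 2.1 becomes $b^T(I+A)^{-1}b$ [14].

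*Proof.* Normalize the instance and assume $K_o\ge1$. On the polytope $\mathcal P=\{p\in[0,1]^N:\sum_np_n\ge K_o\}$, define

$$\phi(w,p)=\sum_np_n(c+Rw)_n^2-w^TRw.$$

Every ball $\mathcal B_w$ contains a point with $K_o$ zeros. By (2.3), $\min_{p\in\mathcal P}\phi(w,p)\le\gamma$ for every $w$.

The function $\phi$ is affine in $p$. It is concave in $w$ because $R\operatorname{Diag}(p)R\preceq R^2\preceq R$. For a continuous concave–convex function on convex sets, one of which is compact, the supremum and minimum may be interchanged [18]. Hence there is a single $p\in\mathcal P$ with $\phi(w,p)\le\gamma$ for all $w$.

Fix $0<\theta<1$, so that also $\phi(w,\theta p)\le\gamma$. Let $W$ be the support of $p$, and put

$$P=\theta\operatorname{Diag}(p_W),\qquad T=(P^{-1}-I)^{-1},\qquad G=P^{-1}-R_{WW}=T^{-1}+\Sigma_{WW}.$$

Then $0\prec G\preceq P^{-1}$. Choose $w$ supported on $W$ with $w_W=G^{-1}c_W$. It satisfies $(c+Rw)_W=P^{-1}w_W$, and therefore

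$$c_W^TG^{-1}c_W=\phi(w,\theta p)\le\gamma.$$

Let $A=T^{1/2}\Sigma_{WW}T^{1/2}$, with eigenpairs $(a_i,u_i)$, and let $b=T^{1/2}c_W$. Since $T$ is diagonal, $F(Z)=b_Z^TA_{ZZ}^{-1}b_Z$ for every $Z\subseteq W$. Moreover,

$$\sum_i\frac{(u_i^Tb)^2}{1+a_i}=c_W^TG^{-1}c_W\le\gamma, \tag{4.1}$$

$$\sum_i\frac{a_i}{1+a_i}=\operatorname{tr}(\Sigma_{WW}G^{-1})\ge\operatorname{tr}(\Sigma_{WW}P)\ge\frac{\theta K_o}{\chi}. \tag{4.2}$$

Set $K=K^*+1$. We claim that the left side of (4.2) is at most $K+1$. This is clear if $K>|W|$. Otherwise, every $K$-element subset of $W$ has $F(Z)>\gamma$. Comparing Lemma 2.1 with (4.1), we find an index $i$ with

$$\frac{e_{K-1}(a_{-i})}{e_K(a)}>\frac1{1+a_i}.$$

Since $e_K(a)=e_K(a_{-i})+a_ie_{K-1}(a_{-i})$, this says that $e_K(a_{-i})<e_{K-1}(a_{-i})$. Lemma 2.2 with $t=1$ gives $K>\sum_{j\ne i}a_j/(1+a_j)$, which proves the claim.

Thus $\theta K_o\le(K^*+2)\chi$. Letting $\theta\to1$ completes the proof. ∎

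### 4.3 Worst-case instances

Moving the center cannot gain much more than a factor 2.

**Proposition 4.2.** *Every instance satisfies $K_o\ge\lfloor K_d/2\rfloor$. Under the hypotheses of Lemma 3.3, also $K_o\ge\lfloor\sum_nz_n/(1+z_n)\rfloor$.*

*Proof.* Suppose that $\mathcal E=\{x:\sum_nd_n(x_n-c_n-b_n)^2\le1\}$ contains $\mathcal E_Q$, with all $d_n>0$. If $y^TQy\le\gamma$, then both $c+y$ and $c-y$ lie in $\mathcal E$. Averaging the two inequalities gives

$$\sum_nd_ny_n^2\le s:=1-\sum_nd_nb_n^2.$$

Hence $s>0$, and $D=(\gamma/s)\operatorname{Diag}(d)$ is admissible in (2.2).

It follows that $\sum_nz_nd_nc_n^2\le s$ in two cases: when $z$ is the indicator of a suitable set of $K_d$ indices, by (2.2), and when $z$ is as in Lemma 3.3, by (3.4). In either case, the Cauchy–Schwarz inequality gives

$$\sum_n\frac{z_n}{1+z_n}\,d_n(c_n+b_n)^2\le\sum_nd_n(z_nc_n^2+b_n^2)\le1.$$

By (2.3), $\mathcal E$ contains a point with $\lfloor\sum_nz_n/(1+z_n)\rfloor$ zeros. ∎

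The instances of Proposition 3.4 therefore have $K_o\ge N/2-1\ge(K^*+\frac12)\chi-1$.

In the setting of Theorem 3.5(c), Proposition 4.2 and (3.5) give $K_o/m\to1$. Taking spectra with $\eta$ tending to any prescribed $\eta_0\ge1$, we obtain $K^*\to\infty$, $\chi\to\eta_0$ and $K_o/K^*\to\eta_0$ in probability. The coefficient of $K^*$ in Theorem 4.1 is thus optimal for every value of $\chi$.

## 5 Feasible solutions

The zero sets in Theorem 3.1 can be found deterministically by the method of conditional expectations, as is done for volume sampling in [7]. For a matrix $B$ of order $m$ and a set $T$ with $|T|\le K$, the sum of $\det B_{ZZ}$ over the $K$-element sets $Z\supseteq T$ is the coefficient of $s^{m-K}$ in $\det(B+sJ_T)$. Here $J_T$ is the diagonal indicator of the complement of $T$.

Taking $B=A$ and $B=A+bb^T$ yields the expectation in Lemma 2.1 conditioned on $Z\supseteq T$. If $|T|<K$, this value is a weighted average of the values for the one-element extensions of $T$. Repeatedly choosing the best extension therefore produces a feasible point with $K_v$ zeros in polynomially many arithmetic operations.

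The experiments in [20] use backward greedy selection instead. This method starts from $Z=\emptyset$ and repeatedly adds the index that increases $F(Z)$ least, for as long as (2.1) holds. It is known to be optimal under a threshold condition [5]. Let $K_g$ be the number of zeros it returns. The next bound holds without any such condition.

**Proposition 5.1.** *Every instance of (1.1) satisfies*

$$K^*\le K_d<\frac{4}{4-\mathrm e}\,(K_g+1)\chi<3.13\,(K_g+1)\chi.$$

*Proof.* Normalize the instance, and rescale $c$ so that $\gamma=1$. Let $W=Z(\overline K)$, so that $\|c_W\|\le1$. Put $\tau=\overline K/\chi$ and $K=K_g+1$. It suffices to show $\tau<4K/(4-\mathrm e)$, and we may assume $\tau>K$.

Run the greedy rule for $K$ steps, and let $f_j$ be the value of $F$ after $j$ steps. Then $f_0=0$ and $f_K>1$. For the zero set $Z$ after $j<K$ steps, define

$$y=\Sigma_{\cdot Z}\Sigma_{ZZ}^{-1}c_Z,\qquad M=\Sigma-\Sigma_{\cdot Z}\Sigma_{ZZ}^{-1}\Sigma_{Z\cdot},$$

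where a dot denotes all indices. Since $Q\succeq I$, we have $\|y\|^2\le y^TQy=f_j$. Since $\Sigma-M\preceq I$ has rank $j$, we also have $\sum_{n\in W}M_{nn}\ge\tau-j$.

By block inversion, adding $n\notin Z$ increases $F$ by $(c_n-y_n)^2/M_{nn}$. The greedy rule thus gives

$$(f_{j+1}-f_j)M_{nn}\le(c_n-y_n)^2$$

for every $n$, both sides being zero when $n\in Z$. Summing over $W$ yields

$$(f_{j+1}-f_j)(\tau-j)\le\big(1+\sqrt{f_j}\big)^2.$$

The function $(1+\sqrt f)^{-2}$ is decreasing, so

$$\ln\frac4{\mathrm e}=\int_0^1\frac{df}{(1+\sqrt f)^2}<\sum_{j=0}^{K-1}\frac{f_{j+1}-f_j}{(1+\sqrt{f_j})^2}\le\sum_{j=0}^{K-1}\frac1{\tau-j}\le\ln\frac{\tau}{\tau-K}.$$

Rearranging gives $\tau<4K/(4-\mathrm e)$. ∎

## 6 Conclusion and future work

The extreme-eigenvalue guarantee for the diagonal relaxation has been strengthened to a harmonic-mean guarantee. Its scale-invariant form is attained for every $K^*\ge1$, and it determines the worst-case ratio of each matrix within an absolute constant. The same parameter $\chi$ gives the exact asymptotic ratio for off-center enclosures and controls backward greedy selection.

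Two questions remain open. The converse in (3.3) uses centers with $K^*=1$, and the examples with large $K^*$ come from particular families. A matrix-by-matrix description of the worst ratio at a prescribed large $K^*$ would be of interest. In addition, the asymptotic ratio $2\chi$ for concentric enclosures was shown to be attained when $\chi$ tends to an integer. Its exact value as a function of real $\chi$ has not been determined.
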